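\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{asum}{Assumption}

\newcommand{\bx}{{\bf x}}
\newcommand{\bc}{{\bf c}}
\newcommand{\EE}{\mathbb E}

\title{Short Proofs of Maximum Likelihood Learning and\\
Price Uniqueness in Artificial Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Artificial prediction markets combine classifiers by letting them bet on the
label of an instance. The main theorem of Barbu and Lay states that training a
market with constant betting is gradient ascent on the likelihood. This paper
proves that theorem from one identity: when the budgets are rescaled, the price
of the correct class is multiplied by a ratio of two averages. The identity
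handles the batch and incremental updates together and gives an explicit range
of step sizes. The other basic theorem of the model, on the existence and
uniqueness of the price, is proved in a few lines by minimizing the largest
possible payout. Neither proof needs extra hypotheses. As a complement, we show
that the ascent can miss the global maximum in general, and that with suitable
steps it approaches this maximum when the bets come from ordinary classifiers.
\end{abstract}

\section{Introduction}

In a prediction market, a contract pays one unit of money if a given event
occurs, and its price is read as the probability of that event. \citet{barbu}
turned this mechanism into a supervised learning method. The traders are
classifiers, the events are class labels, and training moves money toward the
traders who bet well.

Two theorems support the method. The main one (Theorem 5 in the arXiv version of
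their paper) identifies the training of a constant market with constrained
gradient ascent on the likelihood. Its proof differentiates the likelihood in the
square roots of the budgets, rewrites the update in these variables, and uses a
second order Taylor expansion with a Hessian remainder. The other (their
Theorem 3) says that the market price is well defined. Its proof inverts one
function per class, studies the limits of the inverses in two cases, and solves
for a common level.

In this paper both results are obtained by keeping track of the money. For the
price, in Section \ref{sec:price}, we look at the largest amount that the market
might have to pay. For the likelihood, in Section \ref{sec:ml}, we look at each
participant's share of the winnings and share of the stakes. The difference of
these shares is the budget update, and the same shares describe exactly how the
price reacts to any change of budgets. The two proofs are independent of each
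other and quote no earlier result.

\section{The Market and Its Price}\label{sec:price}

We first recall the model of \citet{barbu}, keeping their notation.

\subsection{Setup of the Market}

There are $K\geq2$ classes and $M$ participants. A {\em price} is a probability
vector $\bc=(c_1,\dots,c_K)$, and $\Delta^\circ$ denotes the set of prices with
positive entries. Participant $m$ has a {\em budget} $\beta_m\geq0$. On an
instance $\bx$, it spends the fraction $\phi_m^k(\bx,c_k)\geq0$ of this budget on
contracts for class $k$, where $\sum_k\phi_m^k(\bx,c_k)\leq1$. The $\phi_m^k$ are
its {\em betting functions}. Once the label $y$ is revealed, the bets are settled:
\begin{equation}\label{eq:settle}
\beta_m\leftarrow\beta_m+\beta_m\Big(\frac{\phi_m^y(\bx,c_y)}{c_y}
-\sum_{k=1}^K\phi_m^k(\bx,c_k)\Big).
\end{equation}
The {\em total bet} and the {\em payout} for class $k$ are
\[
B(\bx,\bc)=\sum_{m=1}^M\sum_{k=1}^K\beta_m\phi_m^k(\bx,c_k),\qquad
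f_k(c_k)=\frac1{c_k}\sum_{m=1}^M\beta_m\phi_m^k(\bx,c_k).
\]
Thus \eqref{eq:settle} changes the total budget by $f_y(c_y)-B(\bx,\bc)$. A price
is an {\em equilibrium} if the total budget is conserved for every outcome $y$.

\subsection{Existence and Uniqueness of the Price}

A continuous function $g\geq0$ is {\em strictly decreasing as long as it is
positive} if
\begin{equation}\label{eq:mono}
s<t\ \text{ and }\ g(t)>0\quad\Longrightarrow\quad g(s)>g(t).
\end{equation}
This is the same as being strictly decreasing on each interval where $g>0$,
because such a function cannot climb back from zero. Fix an instance $\bx$. The
hypotheses of Barbu and Lay are the following.

\begin{asum}\label{asm:mono}
Each $\phi_m^k(\bx,t)$ is continuous in $t\in[0,1]$ and positive at $t=0$, and
$\phi_m^k(\bx,t)/t$ is strictly decreasing as long as it is positive.
\end{asum}

\begin{asum}\label{asm:total}
Some participant with $\beta_m>0$ has $\sum_k\phi_m^k(\bx,c_k)>0$ for all
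$\bc\in\Delta^\circ$.
\end{asum}

\begin{theorem}\label{thm:price}{\bf Minimax Price.}
Under Assumptions \ref{asm:mono} and \ref{asm:total} there is exactly one
equilibrium price in $\Delta^\circ$. It is the minimizer of the largest payout
$F(\bc)=\max_kf_k(c_k)$.
\end{theorem}

All proofs are collected in the Appendix. The idea of this one is that unequal
payouts allow $F$ to be lowered, while any move away from equal payouts raises it.

\section{Constant Betting and Maximum Likelihood}\label{sec:ml}

In a {\em constant market} the bets $\phi_m^k(\bx)$ do not depend on the price.
They are allowed to vanish, so specialized participants, who bet only on part of
the instance space, are included. The conditions $f_k(c_k)=B(\bx)$ now give the
price directly:
\begin{equation}\label{eq:price}
c_k(\bx)=\frac{\sum_m\beta_m\phi_m^k(\bx)}{B(\bx)},\qquad
B(\bx)=\sum_m\beta_m\sum_k\phi_m^k(\bx).
\end{equation}

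\subsection{Training as Gradient Ascent}

Let $(\bx_i,y_i)$, $i=1,\dots,N$, be the training set. In the parameters
$\gamma_m=\sqrt{\beta_m}$, the log-likelihood is
\[
L(\gamma)=\frac1N\sum_{i=1}^N\ell_i(\gamma),\qquad
\ell_i(\gamma)=\ln c_{y_i}(\bx_i),
\]
and $\nabla$ denotes the gradient in $\gamma$. The {\em incremental update} on
example $i$, with step size $\eta$, is
\begin{equation}\label{eq:update}
\beta_m\leftarrow\beta_m+\beta_m\frac{\eta}{B(\bx_i)}
\Big(\frac{\phi_m^{y_i}(\bx_i)}{c_{y_i}(\bx_i)}-\sum_{k=1}^K\phi_m^k(\bx_i)\Big).
\end{equation}
The {\em batch update} adds to $\beta_m$ the average of these $N$ increments.

For $L$ and the updates to be defined, some money must be bet on the correct
label of each example. A participant with zero budget keeps it and contributes
nothing to $L$ or $\nabla L$, so we discard such participants. Scaling $\beta$ and
$\eta$ by a common factor changes no price, so we take $\sum_m\beta_m=1$.

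The main theorem of \citet{barbu} says that the batch update maximizes $L$ by
gradient ascent on the sphere $\sum_m\gamma_m^2=1$, and that the incremental
update does so by stochastic gradient ascent. Their proof makes the meaning
precise: when $\nabla L\neq0$, every small enough batch step increases $L$, and
the batch increment splits into the incremental ones. The next statement
contains these claims in quantitative form.

\begin{theorem}\label{thm:ml}{\bf Likelihood Ascent.}
Let $\mu=\min_m\beta_m$ and $0<\eta\leq\mu/2$. Let $\gamma'$ be the parameters of a
constant market after one batch update, or after one incremental update with $i$
drawn uniformly. Then:
\begin{enumerate}
\item[(a)] The new budgets are positive and $\sum_m(\gamma'_m)^2=1$.
\item[(b)] The direction $d\gamma'/d\eta$ at $\eta=0$ is $\frac14\nabla L$ for the
batch update. For the incremental update it is $\frac14\nabla\ell_i$, an unbiased
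estimate of $\frac14\nabla L$.
\item[(c)] For both updates, with no expectation needed in the batch case,
\[
\EE\,L(\gamma')\geq L(\gamma)+\frac\eta4\|\nabla L(\gamma)\|^2-\frac{\eta^2}{\mu^2}.
\]
In particular, $\EE\,L(\gamma')>L(\gamma)$ whenever
$\eta<\mu^2\|\nabla L(\gamma)\|^2/4$.
\end{enumerate}
\end{theorem}

By (a) and (b), these gradients are tangent to the sphere, so they are also the
gradients of the constrained problem.

\subsection{The Limit of the Ascent}

This subsection is not needed for Theorem \ref{thm:ml}. It examines how far the
word ``maximizes'' can be taken. For general constant markets it cannot refer to
a global maximum.

\begin{rem}\label{rem:local}{\bf Local Maxima.}
There is a constant market with $K=M=2$ and $N=3$ in which batch training from
equal budgets keeps $L$ bounded away from its maximum, for all positive step
sizes that leave the budgets nonnegative.
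\end{rem}

What does follow from Theorem \ref{thm:ml}(c) is the usual guarantee for gradient
ascent. The global statement holds for {\em classifier based} markets, in which
$\phi_m^k(\bx)=\theta h_m^k(\bx)$ for a constant $\theta\in(0,1]$ and probability
vectors $h_m(\bx)$.

\begin{cor}\label{cor:conv}{\bf Repeated Updates.}
Fix numbers $\epsilon_t\in(0,1/2]$ with $\sum_t\epsilon_t=\infty$ and
$\sum_t\epsilon_t^2<\infty$. Iterate the batch update, or the incremental update
on independent uniformly drawn examples, with steps
$\eta_t=\epsilon_t\min_m\beta_m^t$. Almost surely, $L(\gamma^t)$ converges and
$\liminf_t\|\nabla L(\gamma^t)\|=0$. If the market is classifier based, the limit
is almost surely the global maximum of $L$.
\end{cor}

\section{Related Work}

The model, the existence and uniqueness statement in Theorem \ref{thm:price}, and
the qualitative form of Theorem \ref{thm:ml} are due to \citet{barbu}. We know of
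no other proofs written for these theorems in their full generality. The tools
used here, however, have clear precedents.

{\bf Related work in Economics and Optimization.} Obtaining a betting equilibrium
from an extremal problem goes back to \citet{eisenberg}. The worst-case payout is
a standard quantity in parimutuel market design, see for example \citet{agrawal}.
That a minimax allocation equalizes monotone costs is the equalization principle
of resource allocation \citep{germeier,luss}. The proof of Theorem \ref{thm:price}
consists in recognizing the market price as such an allocation.

The relation between multiplicative dynamics and gradients on the sphere is known
from population genetics \citep{shahshahani,harper}. In that language, the first
order term in Theorem \ref{thm:ml}(c) is the variance in Fisher's fundamental
theorem. \citet{chok} study the corresponding discrete iteration for convex
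objectives with Lipschitz gradient. The loss $-L$ of a constant market need not
belong to this class.

{\bf Related work in Machine Learning.} A classifier based market is a mixture
model. \citet{storkey} identify the share of the winnings with the responsibility
of a mixture component, and batch training with the usual update of the mixing
weights. For this update with a step size, see \citet{helmbold}. The incremental
update is then the Soft-Bayes rule, for which \citet{orseau} prove regret bounds.
Global optimality in the mixture case is therefore known in other forms. In those
works the share of the stakes is just the budget. Letting it depend on the
instance is what covers all constant markets here.

The inequality $\ln(1+s)\geq s-s^2$ is the one used by \citet{cesa} to analyze
the Prod algorithm. The proof of Corollary \ref{cor:conv} uses the logarithmic
potential familiar from such analyses and the supermartingale argument of
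\citet{robbins}.

\section{Conclusion and Future Work}

The learning theorem for constant markets follows from one formula for the ratio
of the new price to the old one. Existence and uniqueness of the price both
follow from minimizing the largest payout.

Two questions are left open. The step sizes in Theorem \ref{thm:ml} were chosen
to keep the proof short and are conservative, so good convergence rates for
specialized participants would need a finer analysis. Also, when the bets depend
on the price, Barbu and Lay claim only an approximate ascent, and we have not
estimated the error of that approximation.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Theorem \ref{thm:price}]
Each $f_k$ is continuous, tends to $\infty$ at $0$, and inherits property
\eqref{eq:mono} from its nonnegative summands. The total bet
$B=\sum_kc_kf_k(c_k)$ is an average of the payouts. Hence $F\geq B>0$ on
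$\Delta^\circ$, and $\bc$ is an equilibrium exactly when all payouts are equal.

{\em Existence.} Since $F$ is continuous on $\Delta^\circ$ and tends to $\infty$ at
the boundary, it has a minimizer $\bc$. If $f_j(c_j)<F(\bc)$ for some $j$, lower
$c_j$ slightly and share the difference among all the other prices. Payout $j$
stays below $F(\bc)$ by continuity, and by \eqref{eq:mono} every other payout is
now zero or smaller than before. This contradicts minimality, so all payouts at
$\bc$ are equal.

{\em Uniqueness.} Let $\bc$ be an equilibrium. Any other $\bc'\in\Delta^\circ$ has
$c'_k<c_k$ for some $k$, so $F(\bc')\geq f_k(c'_k)>f_k(c_k)=F(\bc)$. Thus $\bc$ is
the only minimizer of $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ml}]
On example $i$, participant $m$ has the following shares of the winnings and of
the stakes:
\[
p_{im}=\frac{\beta_m\phi_m^{y_i}(\bx_i)}{\sum_j\beta_j\phi_j^{y_i}(\bx_i)},\qquad
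q_{im}=\frac{\beta_m\sum_k\phi_m^k(\bx_i)}{B(\bx_i)}.
\]
Put $d_i=p_i-q_i$ and $\bar d=\frac1N\sum_id_i$. By \eqref{eq:price}, the
incremental update is $\beta'=\beta+\eta d_i$ and the batch update is
$\beta'=\beta+\eta\bar d$. As $p_i$ and $q_i$ are probability vectors, the entries
of $d_i$ sum to zero and lie in $[-1,1]$. This proves (a).

Now multiply each $\beta_m$ by an arbitrary factor $1+z_m$, where
$|z_m|\leq\epsilon\leq1/2$. By \eqref{eq:price}, the price $c_{y_i}(\bx_i)$ is
multiplied by $(1+p_i\cdot z)/(1+q_i\cdot z)$. Since $s-s^2\leq\ln(1+s)\leq s$ for
$|s|\leq1/2$, the change in $\ell_i$ is
\begin{equation}\label{eq:key}
\ln\frac{1+p_i\cdot z}{1+q_i\cdot z}=d_i\cdot z+r_i,\qquad|r_i|\leq\epsilon^2.
\end{equation}
Letting $z\to0$ gives $\beta_m\,\partial\ell_i/\partial\beta_m=d_{im}$, that is,
$\partial\ell_i/\partial\gamma_m=2d_{im}/\gamma_m$. The incremental update has
$d\gamma'_m/d\eta=d_{im}/(2\gamma_m)$ at $\eta=0$, and the batch update has the
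average of these. This proves (b).

Finally, take for $z$ the update itself, $z_m=(\beta'_m-\beta_m)/\beta_m$, so that
$\epsilon=\eta/\mu$ is admissible and $\EE\,z_m=\eta\bar d_m/\beta_m$. Averaging
\eqref{eq:key} over all $N$ examples with $z$ fixed, and then taking expectations,
gives (c):
\[
\EE\,L(\gamma')-L(\gamma)\geq\bar d\cdot\EE\,z-\epsilon^2
=\eta\sum_m\frac{\bar d_m^{\,2}}{\beta_m}-\epsilon^2
=\frac\eta4\|\nabla L\|^2-\frac{\eta^2}{\mu^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:local}]
Let all three labels be $1$, and let both participants always bet $0.1$ on class
$1$. Let their bets on class $2$ be $(0.3,0.1)$ on $\bx_1$ and $\bx_2$, and
$(0.1,0.8)$ on $\bx_3$. For $\beta=(s,1-s)$,
\[
L=-\frac13\ln\big(4(1+s)^2(9-7s)\big),\qquad
\frac{dL}{ds}=\frac{21s-11}{3(1+s)(9-7s)}.
\]
Also $dL/ds=\bar d_1/s-\bar d_2/(1-s)$ and $\bar d_2=-\bar d_1$, so the batch update
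is $s\leftarrow s+\eta s(1-s)\,dL/ds$. The derivative is negative on $[0,1/2]$.
Starting at $s=1/2$, the iterates therefore stay in this interval, where
$L\leq-\frac13\ln36$. At $s=1$ we have $L=-\frac13\ln32$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conv}]
We first show that $\sum_t\eta_t=\infty$ on every run. Otherwise the budgets
converge, since each moves by at most $\eta_t$ per step. The set $S$ of
participants whose budgets tend to $0$ is then nonempty, because
$\sum_t\epsilon_t=\infty$. Let $s_t>0$ be their total budget. If only members of
$S$ bet on $\bx_i$, then $\sum_{m\in S}d_{im}=0$. If not, $B(\bx_i)$ stays bounded
away from $0$, and $\sum_{m\in S}d_{im}\geq-s_t/B(\bx_i)$. So
$s_{t+1}\geq(1-C\eta_t)s_t$ for some $C$ independent of $t$. With
$\sum_t\eta_t<\infty$, this contradicts $s_t\to0$.

Write $\EE_t$ for expectation given the run up to $\beta^t$. Suppose
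$X_t,Y_t\geq0$ are determined by that part of the run and
\begin{equation}\label{eq:super}
\EE_tX_{t+1}\leq X_t-\eta_tY_t+\epsilon_t^2.
\end{equation}
Then $X_t+\sum_{u<t}\eta_uY_u+\sum_{u\geq t}\epsilon_u^2$ is a nonnegative
supermartingale, so it almost surely has a finite limit. Hence $X_t$ converges and
$\sum_t\eta_tY_t<\infty$, which forces $\liminf_tY_t=0$. By Theorem
\ref{thm:ml}(c), this applies to $X_t=-L(\gamma^t)$ and
$Y_t=\frac14\|\nabla L(\gamma^t)\|^2$, proving the first claim.

In a classifier based market, $c_{y_i}(\bx_i)=\sum_m\beta_mh_m^{y_i}(\bx_i)$. The
product of these prices is continuous on the closed simplex of budgets, so $L$
attains its maximum $L^*$ at some $\beta^*$, with prices $\bc^*$. Here
$d_{im}/\beta_m=h_m^{y_i}(\bx_i)/c_{y_i}(\bx_i)-1$, and $r-1\geq\ln r$ gives
\[
\sum_m\beta_m^*\frac{\bar d_m}{\beta_m}
=\frac1N\sum_{i=1}^N\Big(\frac{c^*_{y_i}(\bx_i)}{c_{y_i}(\bx_i)}-1\Big)
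\geq L^*-L(\gamma).
\]
At step $t$ we have $\ln(1+z_m)\geq z_m-\epsilon_t^2$ and
$\EE_tz_m=\eta_t\bar d_m/\beta_m^t$. Thus \eqref{eq:super} also holds for
$X_t=-\sum_m\beta_m^*\ln\beta_m^t$ and $Y_t=L^*-L(\gamma^t)$. Since $L(\gamma^t)$
converges and $\liminf_tY_t=0$, its limit is $L^*$.
\end{proof}

\end{document}
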